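\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Regret}{\mathsf{Regret}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Midpoint Proof of Asymptotic Optimality\\ in Data-Driven Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sala\v{c}, Kupper and Sutter proved that, for data obeying a Laplace principle, a penalized minimax rule has the pointwise smallest upper confidence bound on regret among all continuous rules that meet a prescribed level of asymptotic risk. We give a shorter, self-contained proof of this theorem and of its version for general objectives. We test the optimal decisions along a convergent sequence of observations against one fixed midpoint. The resulting chain of inequalities begins and ends with the same number. It shows at once that the decision is unique, that it is continuous, and that its confidence bound is continuous. The proof uses no set-valued maps and no maximum theorem, and it does not pass through the continuity or convexity of the worst-case objective.
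\end{abstract}

\section{Introduction}

A decision maker wants to choose $x\in\cX$ with a low cost $c(x,\theta)$, but knows the model $\theta\in\Theta$ only through a statistic $Z_n$ with values in $\cZ$. She reports a decision $X(Z_n)$ and an upper confidence bound $u(Z_n)$ on its regret, where
\[
\Regret(x,\theta):=c(x,\theta)-\min_{y\in\cX}c(y,\theta).
\]
\citet{SKS} ask how small $u$ can be if $X$ and $u$ are continuous and if the excess of the regret over $u$, weighted by a penalty function $\ell$, has asymptotic risk at most $-r$ under every model. When this risk satisfies a Laplace principle with rate function $\cI$, their answer is
\[
u^\star(z)=\min_{x\in\cX}G(x,z),\qquad
G(x,z)=\max_{\theta\in\Theta}\bigl\{\Regret(x,\theta)-\ell^{-1}(\cI_\theta(z)-r)\bigr\},
\]
and the minimizer $X^\star(z)$ is the optimal decision.

The Laplace principle makes the risk constraint equivalent to $G(X(z),z)\le u(z)$ for all $z$. The work therefore lies in showing that $X^\star$ and $u^\star$ are well defined and continuous, although $\cI$ may be discontinuous and may take the value $\infty$.

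In this paper we obtain uniqueness and continuity from one comparison. Let $z_n\to z$, let $\bar x$ be a limit of minimizers at $z_n$, and let $x$ be a minimizer at $z$. In the limit, the optimal values $u^\star(z_n)$ are at least $G(\bar x,z)$. If $\bar x$ differed from $x$, the midpoint of the two would eventually do better than that.

\paragraph{Related work.}
The search for least conservative decisions under a large deviation constraint goes back to \citet{VEK} and \citet{SVK}. The theorem proved here is due to \citet{SKS}, as are its assumptions and the formula for its solution. Their formulation rests on the abstract Laplace principles of \citet{KZ}.

The original proof first shows that $G$ is finite, jointly upper semicontinuous, jointly lower semicontinuous, and strictly convex in $x$. It then applies the maximum theorem of \citet{Berge} to the set of minimizers, and converts upper semicontinuity of this set-valued map into continuity of $X^\star$. Feasibility and optimality are checked by two separate computations. The general theory of parametric minimax problems in \citet[Section~3]{FKZ} likewise starts with the worst-case objective and then turns to the value and the solution map. For recent extensions of Berge's theorem through variational convergence, see \citet{CFL}. We use none of these results.

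The ingredients of our argument are familiar. Cluster points of maximizers and recovery sequences appear in \citet[Lemma~5.1]{SKS} and are the usual tools of epi-convergence \citep[Chapter~7]{RW}. Testing a midpoint is the textbook proof of uniqueness under strict convexity, and it also gives convergence in the proof of the Hilbert space projection theorem. Our pointwise form of the constraint is the optimality computation of \citet{SKS}, read in both directions. Such equivalences are instances of the Galois connections of max-plus analysis \citep{AGK}. What we add is a way to combine these steps that makes the intermediate results unnecessary.

Statement numbers and comparisons refer to the July 2025 version of \citet{SKS}. A revision dated December 2026 admits non-compact $\Theta$ with bounded costs. We have seen only its opening part, which contains neither its regularity assumption on $\cI$ nor its proofs. Remark~\ref{rem:noncompact} treats non-compact $\Theta$ under a condition stated there.

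\paragraph{Contribution.}
\begin{enumerate}[label=\arabic*.]
\item We prove Theorems~2.5 and~3.2 of \citet{SKS} in full. From topology we need only sequential compactness and elementary properties of semicontinuous functions.
\item The single chain \eqref{eq:chain} takes the place of the joint continuity of $G$, its strict convexity, and Berge's theorem. A single equivalence gives both feasibility and optimality.
\item The same proof covers strictly quasi-convex objectives, and it does not use the convexity of $\Theta$.
\end{enumerate}

\paragraph{Structure.}
Sections~\ref{sec:main} and~\ref{sec:general} state the theorem for the regret and for a general objective. Section~\ref{sec:examples} illustrates the assumptions. The proofs, which do not depend on the examples, are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
The continuous maps from $A$ to $B$ form the set $\cC(A,B)$, and $\cC(A):=\cC(A,\R)$. We abbreviate lower and upper semicontinuous to lsc and usc. For real $a$ we put $a-\infty:=-\infty$.

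\section{Problem Statement and Main Result}\label{sec:main}

Throughout, $\cZ$, $\Theta$ and $\cX$ are non-empty metric spaces, $\Theta$ and $\cX$ are compact, and $\cX$ is convex. The cost $c\colon\cX\times\Theta\to\R$ is jointly continuous and strictly convex in its first argument.

The data form a $\cZ$-valued process $(Z_n)_{n\in\N}$. Under the model $\theta$, an \emph{asymptotic risk measure} $\phi_\theta$ assigns a value in $[-\infty,\infty]$ to each sequence $(f(Z_n))_{n\in\N}$ with $f\in\cC(\cZ)$. The \emph{Laplace principle} with rate function $\cI\colon\Theta\times\cZ\to[0,\infty]$ is the identity
\begin{equation}\label{eq:LP}
\phi_\theta\bigl[(f(Z_n))_{n\in\N}\bigr]=\sup_{z\in\cZ}\{f(z)-\cI_\theta(z)\},
\qquad f\in\cC(\cZ),\ \theta\in\Theta .
\end{equation}

\subsection{Problem statement}

Fix $r>0$ and a \emph{penalty function} $\ell$, that is, a continuous increasing bijection of $\R$ with $\ell(0)=0$. With $\ell(\pm\infty):=\pm\infty$, both $\ell$ and $\ell^{-1}$ are continuous and increasing on $[-\infty,\infty]$. A pair $(X,u)\in\cC(\cZ,\cX)\times\cC(\cZ)$ is \emph{feasible} if
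\begin{equation}\label{eq:constraint}
\phi_\theta\Bigl[\bigl(\ell(\Regret(X(Z_n),\theta)-u(Z_n))\bigr)_{n\in\N}\Bigr]\le -r
\qquad\text{for all }\theta\in\Theta .
\end{equation}
The problem is to find a feasible pair whose bound $u$ is smallest at every point of $\cZ$ simultaneously.

\subsection{Optimal decision}

The following conditions are those of \citet[Assumption~2.4]{SKS}.

\begin{assumption}[Regularity of the rate function]\label{ass}\leavevmode
\begin{enumerate}[label=(\Roman*)]
\item\label{A1} Each $z\in\cZ$ has $\cI_\theta(z)<\infty$ for at least one $\theta\in\Theta$.
\item\label{A2} The map $(\theta,z)\mapsto\cI_\theta(z)$ is jointly lsc.
\item\label{A3} If $\cI_\theta(z)<\infty$ and $z_n\to z$, then $\cI_{\theta_n}(z_n)\to\cI_\theta(z)$ for some sequence $\theta_n\to\theta$ in $\Theta$.
\end{enumerate}
\end{assumption}

\begin{thm}[Optimal decision for the regret]\label{thm:regret}
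Suppose that \eqref{eq:LP} and Assumption~\ref{ass} hold. For each $z\in\cZ$, the extrema in
\[
u^\star(z):=\min_{x\in\cX}\max_{\theta\in\Theta}\bigl\{\Regret(x,\theta)-\ell^{-1}(\cI_\theta(z)-r)\bigr\}
\]
are finite and attained, and the minimizer $X^\star(z)$ is unique. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The pair $(X^\star,u^\star)$ is continuous and satisfies \eqref{eq:constraint}.
\item Every feasible pair $(X,u)$ has $u\ge u^\star$ on $\cZ$.
\end{enumerate}
\end{thm}

\section{Generalized Problem Statement}\label{sec:general}

We now replace the regret by a continuous function $g\colon\cX\times\Theta\to\R$ such that
\begin{equation}\label{eq:Q}
g\bigl(\tfrac12(x+x'),\theta\bigr)<\max\{g(x,\theta),g(x',\theta)\}
\qquad\text{for all }x\ne x'\text{ and }\theta\in\Theta .
\end{equation}
Strict convexity in $x$, which \citet[Theorem~3.2]{SKS} assume, implies \eqref{eq:Q}. The constraint on a pair $(X,u)\in\cC(\cZ,\cX)\times\cC(\cZ)$ becomes
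\begin{equation}\label{eq:constraint-g}
\phi_\theta\Bigl[\bigl(\ell(g(X(Z_n),\theta)-u(Z_n))\bigr)_{n\in\N}\Bigr]\le -r
\qquad\text{for all }\theta\in\Theta .
\end{equation}
Define
\begin{equation}\label{eq:defs}
\begin{aligned}
F(x,\theta,z)&:=g(x,\theta)-\ell^{-1}(\cI_\theta(z)-r), &\qquad
G(x,z)&:=\max_{\theta\in\Theta}F(x,\theta,z),\\
X^\star(z)&:=\argmin_{x\in\cX}G(x,z), &
u^\star(z)&:=\min_{x\in\cX}G(x,z).
\end{aligned}
\end{equation}

\begin{thm}[Optimal decision for a general objective]\label{thm:general}
Suppose that \eqref{eq:LP} and Assumption~\ref{ass} hold. Then the extrema in \eqref{eq:defs} are finite and attained, and the minimizer $X^\star(z)$ is unique. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The pair $(X^\star,u^\star)$ is continuous and satisfies \eqref{eq:constraint-g}.
\item Every continuous pair $(X,u)$ satisfying \eqref{eq:constraint-g} has $u\ge u^\star$ on $\cZ$.
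\end{enumerate}
\end{thm}

\section{Modeling Examples}\label{sec:examples}

Our proof passes to the limit twice, once by \ref{A2} and once by \ref{A3}. The first example shows that neither condition can be dropped.

\begin{example}[An interval of plausible models]\label{ex:interval}
Take $\cX=\Theta=\cZ=[0,1]$, $g(x,\theta)=(x-\theta)^2$ and $\ell(t)=t$. Given $a\colon[0,1]\to[0,1]$, let $\cI_\theta(z)$ be $0$ for $\theta\le a(z)$ and $\infty$ otherwise. Then \ref{A1} holds, \ref{A2} says that $a$ is usc, and \ref{A3} says that $a$ is lsc. Since $G(x,z)=r+\max\{x^2,(x-a(z))^2\}$, we have $X^\star=a/2$. This decision is continuous exactly when \ref{A2} and \ref{A3} both hold.
\end{example}

\begin{example}[Saturated regret]
Condition \eqref{eq:Q} is preserved by strictly increasing transformations. Theorem~\ref{thm:general} therefore applies to $g=\Regret/(1+\Regret)$. This objective need not be convex in $x$, as the regret $(x-\theta)^2$ on $[0,1]^2$ shows.
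\end{example}

\section{Proofs}\label{sec:proofs}

We work in the setting of Theorem~\ref{thm:general}, and first note that the extrema exist. By \ref{A2}, and because $\ell^{-1}$ is continuous and increasing, $F$ is jointly usc with values in $[-\infty,\infty)$. Its maximum over the compact set $\Theta$ is therefore attained, and is finite by \ref{A1}. For fixed $z$, the function $G(\cdot,z)$ is the supremum of the continuous functions $F(\cdot,\theta,z)$ with $\cI_\theta(z)<\infty$. Hence it is lsc and attains its minimum on the compact set $\cX$.

\begin{lemma}[Midpoint comparison]\label{lem:midpoint}
Let $z_n\to z$ in $\cZ$. If $x_n$ minimizes $G(\cdot,z_n)$ and $x$ minimizes $G(\cdot,z)$, then $x_n\to x$ and $u^\star(z_n)\to u^\star(z)$.
\end{lemma}

\begin{proof}
It suffices to find, within any subsequence, a further subsequence along which both limits hold. We may thus pass to subsequences freely, and assume that $x_n\to\bar x\in\cX$.

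For each $\theta$ with $\cI_\theta(z)<\infty$, condition \ref{A3} supplies $\theta_n'\to\theta$ such that
\begin{equation}\label{eq:lower}
F(\bar x,\theta,z)=\lim_n F(x_n,\theta_n',z_n)\le\liminf_n u^\star(z_n),
\end{equation}
where the inequality holds because $G(x_n,z_n)=u^\star(z_n)$.

Put $y:=\frac12(x+\bar x)$ and let $\theta_n$ maximize $F(y,\cdot,z_n)$, so that $u^\star(z_n)\le F(y,\theta_n,z_n)$. We may assume that $\theta_n\to\bar\theta\in\Theta$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
G(\bar x,z)
&\le\liminf_n u^\star(z_n)\le\limsup_n u^\star(z_n)
&\quad&\text{by \eqref{eq:lower},}\\
&\le F(y,\bar\theta,z)
&&\text{as $F$ is usc,}\\
&\le\max\{F(x,\bar\theta,z),F(\bar x,\bar\theta,z)\}
&&\text{by \eqref{eq:Q}, or trivially if $\bar x=x$,}\\
&\le G(\bar x,z)
&&\text{as $G(x,z)\le G(\bar x,z)$.}
\end{aligned}
\end{equation}
All terms are therefore equal and finite. Cancelling the finite term $\ell^{-1}(\cI_{\bar\theta}(z)-r)$ between the second and third lines leaves $g(y,\bar\theta)=\max\{g(x,\bar\theta),g(\bar x,\bar\theta)\}$. By \eqref{eq:Q}, this forces $\bar x=x$. The first line now reads $\lim_n u^\star(z_n)=G(x,z)=u^\star(z)$.
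\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
For constant sequences, Lemma~\ref{lem:midpoint} says that any two minimizers of $G(\cdot,z)$ coincide. For arbitrary sequences, it then says that $X^\star$ and $u^\star$ are continuous.

Let $(X,u)$ be any continuous pair. Applying \eqref{eq:LP} to $f=\ell(g(X(\cdot),\theta)-u(\cdot))$ and then inverting $\ell$ gives
\begin{align*}
\text{\eqref{eq:constraint-g}}
&\iff \ell\bigl(g(X(z),\theta)-u(z)\bigr)\le\cI_\theta(z)-r &&\text{for all }\theta,z\\
&\iff F(X(z),\theta,z)\le u(z) &&\text{for all }\theta,z\\
&\iff G(X(z),z)\le u(z) &&\text{for all }z.
\end{align*}
(Where $\cI_\theta(z)=\infty$, the first two inequalities both hold automatically.) The pair $(X^\star,u^\star)$ satisfies the last condition with equality, which proves (a). Any pair that satisfies it has $u(z)\ge G(X(z),z)\ge u^\star(z)$, which proves (b).
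\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:regret}}]
The cost $c$ is uniformly continuous on the compact set $\cX\times\Theta$, and
\[
\Bigl|\min_{y\in\cX}c(y,\theta)-\min_{y\in\cX}c(y,\theta')\Bigr|\le\max_{y\in\cX}|c(y,\theta)-c(y,\theta')|.
\]
So the regret is continuous. It is strictly convex in $x$ because $c$ is, and Theorem~\ref{thm:general} applies with $g=\Regret$.
\end{proof}

Both theorems are now proved. We close with two by-products.

\begin{rem}[Non-compact parameter spaces]\label{rem:noncompact}
In Theorem~\ref{thm:general}, compactness of $\Theta$ can be replaced by the following condition: $g$ is bounded above, and $(\theta_n)$ has a convergent subsequence whenever $z_n\to z$ and $\sup_n\cI_{\theta_n}(z_n)<\infty$. Together with \ref{A2}, the second requirement is the $\mathbb K$-inf-compactness discussed in \citet[Lemma~2]{FKZ}.

Indeed, compactness of $\Theta$ serves only to extract convergent subsequences from a maximizing sequence for $G(x,z)$ and from the maximizers $\theta_n$ in Lemma~\ref{lem:midpoint}. Along either sequence, $F$ is eventually at least some real number $m$, by \ref{A1} in the first case and by \ref{A1} and \eqref{eq:lower} in the second. The rate function is then at most $r+\ell(\sup g-m)$, so the subsequences still exist.
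\end{rem}

\begin{rem}[Continuity of $G$]
The joint continuity of $G$, which \citet{SKS} also use for their reformulations of the problem, can be read off from Lemma~\ref{lem:midpoint}, whose proof does not involve \eqref{eq:LP}. Take a one-point decision space, the parameter space $\cX\times\Theta$ with objective $g$, and the state space $\cX\times\cZ$. Give the parameter $(x',\theta)$ at the state $(x,z)$ the rate $\cI_\theta(z)$ if $x'=x$, and $\infty$ otherwise. This rate function inherits Assumption~\ref{ass}, and the optimal value at $(x,z)$ is $G(x,z)$.
\end{rem}

\end{document}
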